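# Gaussian model selection without weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model selection theorem of Birgé and Massart calibrates the penalty through weights subject to a summability condition. We replace this condition by one which is also necessary. If some estimator, of any kind, has risk at most $\varepsilon^2R_m$ on each model $S_m$, then the penalty $4K\varepsilon^2R_m$ with $K>1$ gives an oracle inequality on the whole space, with constant $K/(K-1)$ and no remainder. Both $4$ and $K/(K-1)$ are optimal. A version with one weight per class of models contains the original theorem, with smaller constants. It follows that least squares is minimax within the optimal factor $16$ on every closed cone, and that penalized subset selection is adaptive for every design.

## 1. Introducing penalties through attainable risks

### 1.1. What the weights miss

Suppose that we observe $Y=s+\varepsilon\xi$ in $\mathbb R^n$, with $\xi$ standard Gaussian and $\varepsilon$ known. Given linear models $S_m$, $m\in\mathcal M$, of dimensions $D_m$, the penalized projection estimator $\tilde s$ minimizes $\|Y-t\|^2+\mathrm{pen}(m)$ over $m$ and $t\in S_m$. Theorem 2 of Birgé and Massart (2001) assumes that, for some $K>1$ and some weights $L_m\ge0$,

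$$\Sigma=\sum_{m:\,D_m>0}e^{-D_mL_m}<\infty,\qquad \mathrm{pen}(m)\ge K\varepsilon^2D_m\big(1+\sqrt{2L_m}\big)^2, \tag{1.1}$$

and concludes that

$$\mathbb E_s\|\tilde s-s\|^2\le\frac{4K(K+1)^2}{(K-1)^3}\Big[\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)\big\}+(K+1)\varepsilon^2\Sigma\Big]. \tag{1.2}$$

The sum $\Sigma$ counts the models and ignores their relative positions. This can spoil the rate. On the vectors of $\mathbb R^n$ with at most one jump, the minimax risk is of order $\varepsilon^2\log\log(16n)$ (Gao, Han and Zhang, 2020). We shall see that no choice of linear models and weights brings (1.2) below $(\varepsilon^2/3)\log n$ uniformly on this set.

### 1.2. A first version of the result

An oracle inequality bounds, in particular, the risk on each model. A penalty can therefore lead to one only if a multiple of it is the risk bound of some estimator. Our main point is that this obvious requirement suffices. Here is a special case of Theorems 2 and 5 below.

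**Theorem 1.** *Let $\{S_m\}$ be a finite family of linear subspaces of $\mathbb R^n$. Assume that some estimator has quadratic risk at most $\varepsilon^2R_m$ at every point of $S_m$, for every $m$. If $\mathrm{pen}(m)\ge4K\varepsilon^2R_m$ with $K>1$, then for all $s\in\mathbb R^n$,*

$$\mathbb E_s\|\tilde s-s\|^2\le\frac K{K-1}\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)-\varepsilon^2D_m\big\}.$$

*The constant $K/(K-1)$ is optimal for each $K>1$. For $K\le1$, no finite constant is valid for all families.*

The estimator in the assumption plays no part in the computation of $\tilde s$, and nothing is required of it outside the models.

### 1.3. Some remarks on earlier work

Conditions such as (1.1) go back to Barron and Cover (1991). Birgé and Massart (2007) refined (1.2) under the same summability condition. Their bound already yields the leading constant $K/(K-1)$, with a remainder proportional to $\Sigma$, and we borrow their way of splitting the loss in (3.1). Minimal penalties are surveyed by Arlot (2019). Mixing the estimators gives the leading constant one, again with weights: see Leung and Barron (2006), Dai, Rigollet and Zhang (2012) and Bellec (2018).

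For nonlinear models, Birgé (2006) and Massart (2007, Theorem 4.18) combine weights with a metric dimension or a local Gaussian width. With Fano's lemma and chaining, such results offer a route to some of our upper bounds, at the price of unspecified numerical factors. They do not locate the threshold for the penalty. On convex sets, least squares can miss the minimax risk by an unbounded factor (Chatterjee, 2014).

Our main tool comes from recent work relating Gaussian suprema to information and to integrated risks: Liu (2025), Pathak and Zhivotovskiy (2026), Zadik (2026) and the preprints [A] and [B]. The sharp inequality we need, Proposition 1, is part of Theorem 2.1 of [A], and we do not claim it. The idea of localizing through the law of the maximizing index appears in Liu (2025).

Our contribution is the penalty condition, its converse and the optimality of the constants.

### 1.4. An outline of the paper

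Section 2 sets up the framework and Sect. 3 proves the main theorem. In Sect. 4 we allow one weight per class of models, recover (1.2) and treat variable selection. Section 5 is devoted to lower bounds. To keep the paper self-contained, Proposition 1 is proved in the Appendix.

## 2. Models, risks and Gaussian suprema

### 2.1. The Gaussian framework

Let $\mathbb H$ be a Hilbert space. A *model* is a nonempty closed subset of a finite-dimensional subspace of $\mathbb H$. We are given a finite or countable family $\{S_m\}_{m\in\mathcal M}$ of models, with linear span $\mathbb S$. At noise level $\sigma$ the observation is

$$Y_\sigma(t)=\langle s,t\rangle+\sigma Z(t),\qquad t\in\mathbb S,$$

where $s\in\mathbb H$ and $Z$ is a linear centered Gaussian process with covariance $\langle t,u\rangle$. The statistician sees $Y=Y_\varepsilon$. In the proofs we extend $Z$ to $\mathbb S+\mathbb Rs$, enlarging the probability space if necessary. Since $Z$ is continuous on finite-dimensional spaces, suprema over models reduce to countable ones.

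**Definition 1.** *A family $(R_m)$ of nonnegative numbers is* attainable at level $\sigma$ *if there is an estimator $\hat s(Y_\sigma)$ such that $\mathbb E_t\|\hat s-t\|^2\le\sigma^2R_m$ for all $m$ and all $t\in S_m$.*

A *cone* is a set $T$, not necessarily convex, with $aT=T$ for all $a>0$. Any union of linear models is a cone. When the models are cones, rescaling shows that attainability does not depend on $\sigma$. For the same reason the minimax risk over a cone $T$ at level $\sigma$ has the form $\sigma^2R(T)$. For a linear space, $R(T)=\dim T$.

### 2.2. From risks to maximal inequalities

Let $t_1,\dots,t_N\in\mathbb R^n$ and let $\pi$ be a probability on $\{1,\dots,N\}$. We write $\mathrm{mmse}_\pi(\sigma)$ for the quadratic Bayes risk at level $\sigma$ under the prior $\sum_i\pi_i\delta_{t_i}$.

**Proposition 1** ([A, Theorem 2.1]). *If $\xi$ is standard Gaussian in $\mathbb R^n$ and $J$ is a random index with law $\pi$, depending on $\xi$ in any way, then*

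$$\mathbb E\langle\xi,t_J\rangle\le\int_0^\infty\sigma^{-2}\,\mathrm{mmse}_\pi(\sigma)\,d\sigma.$$

The following consequence takes the place of the union bound.

**Proposition 2.** *Let $R_m(\cdot)$ be integrable functions on $(0,\sigma_0)$ such that $(R_m(\sigma))_m$ is attainable at level $\sigma$ for each $\sigma<\sigma_0$. Then, for all $s\in\mathbb H$,*

$$\mathbb E\sup_{m,\,t\in S_m}\Big\{Z(t-s)-\frac{\|t-s\|^2}{\sigma_0}-\int_0^{\sigma_0}R_m(\sigma)\,d\sigma\Big\}\le0. \tag{2.1}$$

*Proof.* By monotone convergence it suffices to consider finitely many pairs $(m_i,t_i)$. Let $J$ be the first index achieving the maximum, and use its law $\pi$ as a prior. The restriction of $Y_\sigma$ to the span of the $t_i$ is sufficient. Hence every estimator has average risk at least $\mathrm{mmse}_\pi(\sigma)$.

We use the estimator of Definition 1 for $\sigma<\sigma_0$, and the constant estimator $s$ otherwise:

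$$\mathrm{mmse}_\pi(\sigma)\le\begin{cases}\sigma^2\,\mathbb E\,R_{m_J}(\sigma)&\text{if }\sigma<\sigma_0,\\ \mathbb E\|t_J-s\|^2&\text{if }\sigma\ge\sigma_0.\end{cases}$$

Proposition 1 then gives

$$\mathbb EZ(t_J)\le\mathbb E\int_0^{\sigma_0}R_{m_J}(\sigma)\,d\sigma+\sigma_0^{-1}\,\mathbb E\|t_J-s\|^2.$$

Since $\mathbb EZ(s)=0$, this is (2.1). □

Deviations will come from the next lemma, a variant of an inequality of Vitale (1996).

**Lemma 1.** *Let $(u_i,c_i)$ be a countable family of vectors and real numbers with $\mathbb E\sup_i\{2\varepsilon Z(u_i)-c_i\}\le0$. Then, for all $\delta>0$,*

$$\mathbb E\exp\Big[\frac{\delta}{2\varepsilon^2}\sup_i\big\{2\varepsilon Z(u_i)-c_i-\delta\|u_i\|^2\big\}\Big]\le1.$$

*Proof.* We may assume the family finite and write $Z(u_i)=\langle\xi,u_i\rangle$. The dual form of Talagrand's transportation inequality (Bobkov and Götze, 1999) states that $\mathbb Ee^{Qf(\xi)}\le e^{\mathbb Ef(\xi)}$ for Lipschitz $f$, where $Qf(x)=\inf_y\{f(y)+\|x-y\|^2/2\}$.

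Take $f=\max_if_i$ with $f_i(x)=\delta(2\varepsilon\langle x,u_i\rangle-c_i)/(2\varepsilon^2)$. Then $\mathbb Ef(\xi)\le0$, and $Qf\ge Qf_i=f_i-\delta^2\|u_i\|^2/(2\varepsilon^2)$ for each $i$. □

## 3. The performances of penalized estimators without weights

### 3.1. The estimators

Let $\gamma(t)=\|t\|^2-2Y(t)$. Without a summability condition the penalized criterion need not reach its infimum, so we allow a tolerance.

**Definition 2.** *A* penalized estimator with tolerance $\eta\ge0$ *is a measurable pair $(\hat m,\tilde s)$ with $\tilde s\in S_{\hat m}$ and*

$$\gamma(\tilde s)+\mathrm{pen}(\hat m)\le\inf_{m,\,t\in S_m}\{\gamma(t)+\mathrm{pen}(m)\}+\eta.$$

One exists with $\eta=0$ when $\mathcal M$ is finite, and we then always take $\eta=0$. One exists with any $\eta>0$ when the infimum is a.s. finite.

The variables $\gamma(t)$ and $\|t-s\|^2-2\varepsilon Z(t-s)$ differ by a quantity independent of $t$. Let us set

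$$V(\theta)=\sup_{m,\,t\in S_m}\big\{2\varepsilon Z(t-s)-\theta\|t-s\|^2-\mathrm{pen}(m)\big\},$$

$$B_m=\inf_{t\in S_m}\big\{\|t-s\|^2-2\varepsilon Z(t-s)\big\}+\mathrm{pen}(m).$$

For $\theta<1$, the infimum in Definition 2 is finite whenever $V(\theta)$ is, and

$$(1-\theta)\|\tilde s-s\|^2\le V(\theta)+B_m+\eta\qquad\text{for all }m. \tag{3.1}$$

If $s_m$ is a point of $S_m$ nearest to $s$, then

$$B_m\le d^2(s,S_m)-2\varepsilon Z(s_m-s)+\mathrm{pen}(m). \tag{3.2}$$

When $S_m$ is linear, the two sides of (3.2) differ by $\varepsilon^2$ times a $\chi^2$ variable with $D_m$ degrees of freedom.

### 3.2. The main result

**Theorem 2.** *Let $K>1$. Let $R_m(\cdot)$ be integrable functions on $(0,2K\varepsilon)$ such that $(R_m(\sigma))_m$ is attainable at level $\sigma$ for each $\sigma$ in this interval, and assume that*

$$\mathrm{pen}(m)\ge2\varepsilon\int_0^{2K\varepsilon}R_m(\sigma)\,d\sigma\qquad\text{for all }m. \tag{3.3}$$

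*For cones and an attainable family $(R_m)$, this reads $\mathrm{pen}(m)\ge4K\varepsilon^2R_m$.*

*Then the criterion is a.s. bounded below, and any penalized estimator with tolerance $\eta$ satisfies, for all $s\in\mathbb H$,*

$$\mathbb E_s\|\tilde s-s\|^2\le\frac K{K-1}\Big[\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)\big\}+\eta\Big]. \tag{3.4}$$

*For each linear model, $\varepsilon^2D_m$ may be subtracted inside the braces. Moreover, for each $m$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$\|\tilde s-s\|^2\le\frac{2K}{K-1}\Big[\big(d(s,S_m)+\varepsilon\sqrt{2x}\big)^2+\mathrm{pen}(m)+\frac{4K\varepsilon^2x}{K-1}+\eta\Big]. \tag{3.5}$$

*Proof.* Apply Proposition 2 with $\sigma_0=2K\varepsilon$ and multiply by $2\varepsilon$. By (3.3), this gives $\mathbb EV(1/K)\le0$. In particular $V(1/K)$ is a.s. finite. Taking expectations in (3.1) with $\theta=1/K$ and using (3.2), we obtain (3.4) and its refinement for linear models.

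Now let $\delta=(K-1)/(2K)$, so that $1/K+\delta=1-\delta$. Lemma 1 and Markov's inequality give

$$\mathbb P\big[V(1-\delta)>2\varepsilon^2x/\delta\big]\le e^{-x}. \tag{3.6}$$

Outside another event of probability at most $e^{-x}$, we have $-Z(s_m-s)\le d(s,S_m)\sqrt{2x}$. Inserting both bounds in (3.1) and (3.2), with $\theta=1-\delta$, proves (3.5). □

### 3.3. First consequences

*Which penalties work.* Let the models be cones and let $(p_m)$ be nonnegative numbers. Suppose that some estimator has risk at most $C\inf_m\{d^2(s,S_m)+\varepsilon^2p_m\}$ for all $s$. Then $(Cp_m)$ is attainable. Conversely, if $(Cp_m)$ is attainable, the penalty $8C\varepsilon^2p_m$ gives an inequality of this form. So any such inequality, whatever procedure it was proved for, also holds for penalized least squares up to a numerical factor.

*A single cone.* With one model the penalty does not affect the estimator. We may thus let $R_m$ decrease to the minimax risk and optimize (3.4) over $K$.

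**Corollary 1.** *The least squares estimator $\hat s$ on a closed cone $S\subset\mathbb R^n$ satisfies*

$$\mathbb E_s\|\hat s-s\|^2\le\Big(2\varepsilon\sqrt{R(S)}+\sqrt{d^2(s,S)+4\varepsilon^2R(S)}\Big)^2.$$

*In particular, its maximal risk on $S$ is at most $16$ times the minimax risk.*

*The gain over (1.2).* The right-hand side of (1.2) is at least $\varepsilon^2a(s)$, where

$$a(s)=\inf_m\big\{\varepsilon^{-2}d^2(s,S_m)+D_m(1+L_m)\big\}+\Sigma.$$

**Proposition 3.** *If a cone $T$ spans $\mathbb R^n$, then $\sup_{s\in T}a(s)\ge(\log n)/3$ for every choice of linear models and weights.*

*Proof.* Assume that $a\le A$ on $T$, so that $\Sigma\le A$. Each model with $D_m>0$ and $D_m(1+L_m)\le A+1$ contributes at least $e^{-A}$ to $\Sigma$. There are therefore at most $Ae^A$ such models. Let $U$ be the union of these models and $\{0\}$.

For $s\in T$ and $k\ge1$ we have $k\,d(s,U)=d(ks,U)\le\varepsilon\sqrt{A+1}$. Hence $T\subset U$, and $n\le A(A+1)e^A\le e^{3A}$. □

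This applies to the vectors with at most one jump. For them, Corollary 1 recovers the correct order $\varepsilon^2\log\log(16n)$ from the minimax rate alone.

## 4. How to combine dimensions, risks and weights

### 4.1. One weight for each class of models

For a single linear model, Theorem 2 asks for four times the penalty in (1.1). The next result removes this drawback by using, class by class, the better of the two measures of size.

**Theorem 3.** *Let the models be cones, and let $\mathcal M$ be partitioned into classes $\mathcal M_j$. Set*

$$T_j=\bigcup_{m\in\mathcal M_j}S_m,\qquad\Delta_j=\min\big\{\dim\mathrm{span}(T_j),\,4R(T_j)\big\},$$

*and assume that each $\Delta_j$ is finite. Let $x_j\ge0$ satisfy $\Sigma=\sum_je^{-x_j}<\infty$. If $K>1$ and*

$$\mathrm{pen}(m)\ge K\varepsilon^2\big(\sqrt{\Delta_j}+\sqrt{2x_j}\big)^2\qquad\text{for }m\in\mathcal M_j, \tag{4.1}$$

*then the criterion is a.s. bounded below and*

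$$\mathbb E_s\|\tilde s-s\|^2\le\frac{2K}{K-1}\Big[\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)\big\}+\frac{4K\varepsilon^2}{K-1}\log(1+\Sigma)+\eta\Big]. \tag{4.2}$$

*Proof.* By scaling, take $\varepsilon=1$. For all $a>0$,

$$\mathbb E\sup_{t\in T_j}\big\{2Z(t-s)-a\|t-s\|^2\big\}\le\Delta_j/a. \tag{4.3}$$

The bound by the dimension comes from maximizing over the span of $T_j$. The bound by $4R(T_j)$ is Proposition 2 with $\sigma_0=2/a$ and constants $R_m$ decreasing to $R(T_j)$.

Put $w_j=\sqrt{\Delta_j}+\sqrt{2x_j}$ and

$$\delta=\frac{K-1}{2K},\qquad a_j=\frac{\sqrt{\Delta_j}}{Kw_j},\qquad\delta_j=\delta+\frac1K-a_j\ge\delta.$$

If $\Delta_j=0$, then $T_j=\{0\}$. In that case we take $a_j=0$ and read $\Delta_j/a_j$ as $0$, which keeps (4.3) true. In all cases $a_j+\delta_j=1-\delta$ and

$$\frac{\Delta_j}{a_j}+\frac{2x_j}{\delta_j}\le Kw_j\sqrt{\Delta_j}+Kw_j\sqrt{2x_j}=Kw_j^2.$$

Let $W_j=\sup_{t\in T_j}\{2Z(t-s)-(1-\delta)\|t-s\|^2\}-Kw_j^2$. By (4.3) with $a=a_j$ and Lemma 1 with $\delta_j$, we get $\mathbb Ee^{\delta_jW_j/2}\le e^{-x_j}$.

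Since $V(1-\delta)\le\sup_jW_j$ and $\delta_j\ge\delta$,

$$e^{\delta V(1-\delta)/2}\le1+\sum_je^{\delta_jW_j/2}.$$

Jensen's inequality gives $\mathbb EV(1-\delta)\le(2/\delta)\log(1+\Sigma)$. We conclude by (3.1) and (3.2). □

Take linear models of positive dimension, one per class, with $x_m=D_mL_m$. Then (4.1) is exactly the penalty condition in (1.1), and (4.2) with $\eta=0$ improves both constants of (1.2) for every $K>1$. Including the model $\{0\}$ with penalty zero adds one to $\Sigma$.

### 4.2. Adaptation and variable selection

To verify Definition 1 one needs an estimator that is good on all models at once. Separate minimax bounds are in fact enough, and the threshold $4$ is unchanged.

**Corollary 2.** *Let the models be cones. Let $r_m\ge0$ be such that, for each $x$, the union $T$ of the models with $r_m\le x$ is empty or satisfies $R(T)\le x$. If $\mathrm{pen}(m)\ge4K\varepsilon^2r_m$ with $K>1$, then*

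$$\mathbb E_s\|\tilde s-s\|^2\le\frac{2(K+1)}{K-1}\Big[\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)\big\}+C(K)\varepsilon^2+\eta\Big],$$

*where $C(K)$ depends on $K$ only.*

*Proof.* Use the nonempty classes among $\mathcal M_j=\{m:j-1\le r_m<j\}$, $j\ge1$, with $x_j=2\log j$. Then $\Delta_j\le4j$ and $\Sigma\le\pi^2/6$. For $K'=(K+1)/2<K$, the number

$$c=\sup_{j\ge1}\big\{4K'\big(\sqrt j+\sqrt{\log j}\big)^2-4K(j-1)\big\}$$

is finite. Adding $c\varepsilon^2$ to the penalty does not change the estimator, and Theorem 3 then applies with $K'$. □

Consider an arbitrary nonzero $n\times p$ design matrix $X$. For $1\le k\le p$, let $T_k$ be the set of vectors $X\beta$ where $\beta$ has at most $k$ nonzero coordinates. These are nested closed cones with $R(T_k)\ge1$.

By Corollary 1, best subset selection of size $k$ is minimax for prediction on $T_k$ within the factor $16$. By Corollary 2, the penalty $8\varepsilon^2R(T_k)$ gives a single estimator which is minimax on all the $T_k$ within a universal factor. No assumption on the correlations of the columns is involved. Any nondecreasing upper bounds for the $R(T_k)$ may be used instead, and they then appear in the risk bound.

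## 5. Lower bounds for the penalty

In this section $\mathbb H$ is a Euclidean space, the whole vector $Y=s+\xi$ is observed, and $\mathcal M$ is finite. The models are cones, so taking $\varepsilon=1$ loses nothing.

### 5.1. An arbitrary family of cones

A penalty should at least prevent the models from displacing a correct one-dimensional model. To measure this, add to the family a line $\ell$ through the origin, with penalty zero. Let $A(\mathrm{pen})$ be the supremum, over all lines $\ell$ and all $s\in\ell$, of the risk of the resulting estimator.

**Theorem 4.** *Let the penalty be nonnegative.*

*(i) If $(R_m)$ is attainable and $\mathrm{pen}(m)\ge4KR_m$ with $K>1$, then $A(\mathrm{pen})\le12K^2/(K-1)^2$.*

*(ii) If $A(\mathrm{pen})\le A$, then the family $\big(2\,\mathrm{pen}(m)+2A\big)_m$ is attainable.*

Thus, for every cone $S$, a penalty $p<R(S)/2$ produces a risk at least $R(S)/2-p$ in the worst case over lines. The proof rests on the following statement. Its argument is a Bayesian counterpart of the analysis of $Q$-aggregation (Dai, Rigollet and Zhang, 2012).

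**Proposition 4.** *Assume that the numbers $q_m\ge0$ satisfy*

$$\mathbb E\sup_{m,\,t\in S_m}\big\{2Z(t-s)-\|t-s\|^2-q_m\big\}\le0\qquad\text{for all }s. \tag{5.1}$$

*Then some estimator has risk at most $c(s)=\min_m\{d^2(s,S_m)+2q_m\}$ at every $s$.*

*Proof.* Replacing $s,t$ by $s/2,t/2$ in (5.1), we get

$$\mathbb E\sup_{m,\,t\in S_m}\big\{2Z(t-s)-\tfrac12\|t-s\|^2-2q_m\big\}\le0\qquad\text{for all }s. \tag{5.2}$$

For each $s$, choose $m(s)$ and $t(s)\in S_{m(s)}$ achieving $c(s)$. Draw $s$ from a finitely supported prior and let $Y=s+\xi$. Given $Y$, draw $s'$ from the posterior, independently of $s$. Write $t=t(s)$ and $t'=t(s')$.

The pairs $(s,Y)$ and $(s',Y)$ have the same law, so $\mathbb E\|Y-t'\|^2=\mathbb E\|Y-t\|^2$. Expanding this identity, then applying (5.2) conditionally on $s$ with center $t$, we find

$$\mathbb E\|s-t'\|^2-\mathbb E\|s-t\|^2=2\,\mathbb E\langle\xi,t'-t\rangle\le\tfrac12\,\mathbb E\|t'-t\|^2+2\,\mathbb Eq_{m(s)}.$$

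Conditional independence gives

$$\mathbb E\|s-t'\|^2\ge\mathbb E\big\|s-\mathbb E[s\mid Y]\big\|^2+\tfrac12\,\mathbb E\|t'-t\|^2.$$

So the Bayes risk is at most $\mathbb Ec(s)$, for every finitely supported prior.

It remains to apply the usual minimax argument. For $h>0$, let $\mathcal C(s,h)$ be the set of estimators in $\mathbb L_2(\mathbb P_0)$ with risk at most $c(s)+h$ at $s$. These sets are convex, and closed by Fatou's lemma, hence weakly closed. The set $\mathcal C(0,1)$ is bounded, hence weakly compact. By the minimax theorem for finite parameter sets, any finitely many of them have a common point in $\mathcal C(0,1)$. Therefore all of them do. □

*Proof of Theorem 4.* (i) Let $\delta=(K-1)/(2K)\le1/2$. For the original family, (3.6) gives $\mathbb E[V(1-\delta)_+]\le2/\delta$. The line contributes to the supremum a $\chi^2_1$ variable divided by $1-\delta$. Applying (3.1) with the line as reference model, for which $B_\ell\le0$, we obtain $\delta A(\mathrm{pen})\le2/\delta+2\le3/\delta$.

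(ii) For $s\in\ell$, let $f_{\ell,s}$ be the variable $V(1)$ of the enlarged family, and put $\Gamma=\sup_{\ell,s}\mathbb Ef_{\ell,s}$. Since $0\le f_{\ell,s}\le\|\xi\|^2$, the number $\Gamma$ is finite. With $u=\tilde s-s$ we have

$$f_{\ell,s}=2Z(u)-\|u\|^2-\mathrm{pen}(\hat m).$$

For $a>1$, the point $a\tilde s$ lies in the same model as $\tilde s$. Hence, for the same noise,

$$f_{\ell,as}\ge2aZ(u)-a^2\|u\|^2-\mathrm{pen}(\hat m)\ge af_{\ell,s}-a(a-1)\|u\|^2.$$

Taking expectations and suprema gives $\Gamma\ge a\Gamma-a(a-1)A$, that is $\Gamma\le aA$. Letting $a$ decrease to $1$, we get (5.1) with $q_m=\mathrm{pen}(m)+A$. Proposition 4 concludes. □

*Remark.* If $(R_m)$ is attainable, Proposition 2 with $\sigma_0=2$ gives (5.1) with $q_m=4R_m$. So some estimator, no longer a selection rule, has risk at most $\min_m\{d^2(s,S_m)+8R_m\}$ everywhere. The leading constant one is therefore also available without weights.

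We do not know the best factor in Theorem 4 (ii). The constants in the upper bounds, on the other hand, are exact.

### 5.2. Families of lines indexed by a tree

**Theorem 5.** *(i) Let $K>0$ and $A\ge0$. Let $C<K/(K-1)$ if $K>1$, and let $C$ be any finite number if $K\le1$. There exist a finite family of lines, an attainable family $(R_m)$ and a point $s$ such that the penalty $\mathrm{pen}(m)=4KR_m$ gives*

$$\mathbb E_s\|\tilde s-s\|^2>C\Big[\inf_m\big\{d^2(s,S_m)+\mathrm{pen}(m)\big\}+A\Big].$$

*(ii) For each $C<16$, there is a finite union of lines $S$ on which the maximal risk of least squares exceeds $C\,R(S)$.*

*Proof.* We use a tree of the kind found in the generalized random energy model of Derrida (1985). Fix $\rho\in(0,1)$ and an integer $h\ge1$. Let $N$ tend to infinity and set $\tau=\sqrt{2\log N}$.

The orthonormal basis of $\mathbb H$ consists of $e_0$, $e_*$ and one vector $e_w$ for each word $w$ of length $1,\dots,h$ on $N$ letters. For a word $v$ of length $h$, with prefixes $v|i$, put

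$$t_v=\sum_{i=1}^h\rho^{i-1}e_{v|i},\qquad u_v=\frac{t_v}{\|t_v\|}.$$

*Step 1: an estimator.* Keep the coordinates of $Y$ on $e_0$ and $e_*$. Keep the coordinate on $e_w$ if $|Y(e_{w'})|>\tau+1$ for every nonempty prefix $w'$ of $w$, including $w$ itself. Set the other coordinates to zero. We bound the risk at a point $\alpha e_0+\alpha'e_*+\mu t_v$ by splitting the coordinates into three groups.

- *Words which are not prefixes of $v$.* For $g$ standard normal, let $p=\mathbb P[|g|>\tau+1]$ and $\kappa=\mathbb E[g^2\mathbf 1_{|g|>\tau+1}]$. Then $Np\le N\kappa=O(\tau e^{-\tau})$. For $k\ge1$, at most $hN^k$ words have exactly $k$ prefixes that are not prefixes of $v$. Each contributes at most $p^{k-1}\kappa$. The total is at most $hN\kappa/(1-Np)\le1$ for large $N$.

- *The vectors $e_0$, $e_*$ and the retained prefixes of $v$.* They contribute at most $h+2$.

- *The discarded prefixes of $v$.* If there are any, they are those of length $i\ge I$, where $I$ is the first level with $|Y(e_{v|I})|\le\tau+1$. Let $\chi$ be the norm of the noise on the $h$ prefixes of $v$. Then $|\mu|\rho^{I-1}\le\tau+1+\chi$, so the discarded energy is at most $(\tau+1+\chi)^2/(1-\rho^2)$. It vanishes if $\mu=0$.

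The risk is thus at most $r_*=h+3$ on $\mathrm{span}(e_0,e_*)$. On each $\mathrm{span}(e_0,e_*,u_v)$ it is at most

$$r=h+3+\frac{(\tau+1+\sqrt h)^2}{1-\rho^2}\sim\frac{\tau^2}{1-\rho^2}.$$

*Step 2: the noise.* Descend the tree by choosing at each level the child with the largest value of $Z$. Each chosen value is the maximum of $N$ independent standard normal variables, hence equals $\tau(1+o_{\mathbb P}(1))$. Since $\|t_v\|^2\le1/(1-\rho^2)$, this gives

$$\max_vZ(u_v)\ge\big(\omega-o_{\mathbb P}(1)\big)\sqrt r,\qquad\omega=(1+\rho)(1-\rho^h). \tag{5.3}$$

By choosing $\rho$ and then $h$, we can make $\omega$ as close to $2$ as we wish.

*Step 3: the models.* Fix $\lambda>0$ and $b\ge0$, and let $s=\Lambda e_0$ with $\Lambda>0$. Let $S_*$ be the line spanned by $s+b\sqrt r\,e_*$, and $S_v$ the line spanned by $s+\lambda\sqrt r\,u_v$. By Step 1, the numbers $R_*=r_*$ and $R_v=r$ are attainable, whatever $\Lambda$.

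Fix $N$ and the noise, and let $\Lambda\to\infty$. For $f\perp e_0$, the projection of $Y$ on the line spanned by $s+f$ is

$$\frac{\Lambda^2+\Lambda Z(e_0)+Z(f)}{\Lambda^2+\|f\|^2}\,(s+f)=s+f+Z(e_0)e_0+o(1).$$

At this point, $\|t-s\|^2-2Z(t-s)$ tends to $\|f\|^2-2Z(f)-Z(e_0)^2$. Consider the event

$$\Omega_N=\Big\{\lambda^2r-2\lambda\sqrt r\max_vZ(u_v)+4Kr<b^2r-2b\sqrt r\,Z(e_*)+4Kr_*\Big\}.$$

On $\Omega_N$, one of the lines $S_v$ is selected for all large $\Lambda$. Fatou's lemma gives

$$\liminf_{\Lambda\to\infty}\mathbb E_s\|\tilde s-s\|^2\ge\lambda^2r\,\mathbb P[\Omega_N].$$

By (5.3), $\mathbb P[\Omega_N]\to1$ provided that

$$\lambda^2-2\lambda\omega+4K<b^2. \tag{5.4}$$

For a suitable $\Lambda=\Lambda(N)$, the risk is then at least $(\lambda^2-o(1))r$, while

$$d^2(s,S_*)+4Kr_*+A\le(b^2+o(1))r.$$

*Step 4: the parameters.* In each of the following cases, (5.4) holds for $\omega$ close enough to $2$.

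- If $K>1$, take $\lambda=2K$ and $b^2$ slightly above $4K(K-1)$. Then $\lambda^2/b^2$ is arbitrarily close to $K/(K-1)$.
- If $K\le1$, take $\lambda=2$ and $b>0$ small. Then $\lambda^2/b^2$ is arbitrarily large.
- For (ii), take $K=0$, $b=0$ and $\lambda$ slightly below $4$. Then $\tilde s$ is the least squares estimator on the union $S$ of the lines, $s\in S$ and $R(S)\le r$. □

## 6. Appendix: proof of Proposition 1

As in [A], the argument goes through entropic optimal transport. The comparison in Lemma 2 is related to the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024), and the vectors $g_i$ below are the drifts of Föllmer (1985). We write $H$ for entropy and $I$ for mutual information. The vector $\xi'$ is standard Gaussian and independent of everything else.

**Lemma 2.** *Given $\theta_1,\dots,\theta_N\in\mathbb R^n$ and real numbers $b_i$, set*

$$\phi(x)=\log\sum_je^{\langle\theta_j,x\rangle+b_j},\qquad p_i(x)=e^{\langle\theta_i,x\rangle+b_i-\phi(x)}.$$

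*If $\mathbb P[J=i\mid\xi]=p_i(\xi)$, then $I(J;\xi)\le I(J;\theta_J+\xi')$.*

*Proof.* Let $W,W'$ be independent standard Brownian motions in $\mathbb R^n$. For $u\in[0,1]$, set $P_i(u,y)=\mathbb Ep_i(y+\sqrt{1-u}\,\xi)$ and $M_i(u)=P_i(u,W_u)$. Then $dM_i=M_i\langle g_i,dW\rangle$ with $g_i=\nabla_y\log P_i(u,W_u)$. The $g_i$ are continuous, and bounded because $\nabla\log p_i$ is bounded.

For $u<1$ and fixed $y$, let $\nu_\theta$ have density proportional to

$$\exp\Big(\langle\theta,x\rangle-\phi(x)-\frac{\|x-y\|^2}{2(1-u)}\Big).$$

Then $(1-u)\nabla_y\log P_i(u,y)=\int(x-y)\,d\nu_{\theta_i}(x)$. The Jacobian of the mean of $\nu_\theta$ with respect to $\theta$ is the covariance of $\nu_\theta$. Since $\phi$ is convex, this covariance is at most $(1-u)\mathrm{Id}$ by the inequality of Brascamp and Lieb (1976). Therefore

$$\|g_i-g_j\|\le\|\theta_i-\theta_j\|. \tag{6.1}$$

For $u,v\in[0,1]$, put $q_i=M_i(u)\exp(\langle\theta_i,W'_v\rangle-v\|\theta_i\|^2/2)$ and $|q|=\sum_iq_i$. Define

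$$\psi(q)=\sum_iq_i\log\frac{|q|}{q_i},\qquad\Phi(u,v)=\mathbb E\psi(q).$$

Then $\Phi(1,0)=H(J\mid\xi)$ and, by a change of measure, $\Phi(0,1)=H(J\mid\theta_J+\xi')$.

We have $\partial_i\partial_j\psi=1/|q|-\mathbf 1_{i=j}/q_i$. Itô's formula in each variable gives

$$\partial_u\Phi=-\frac14\,\mathbb E\sum_{i,j}\frac{q_iq_j}{|q|}\|g_i-g_j\|^2,\qquad\partial_v\Phi=-\frac14\,\mathbb E\sum_{i,j}\frac{q_iq_j}{|q|}\|\theta_i-\theta_j\|^2.$$

Here the stochastic integrals are martingales, because $0\le q_i\partial_i\psi\le|q|$ and $\sup_{u,v}|q|$ is square integrable. Both derivatives are continuous by dominated convergence.

By (6.1), the function $u\mapsto\Phi(u,1-u)$ is nondecreasing. Hence $H(J\mid\xi)\ge H(J\mid\theta_J+\xi')$, which is the claim. □

*Proof of Proposition 1.* We may assume that all $\pi_i$ are positive and that $N\ge2$. For $\sigma>0$ and $c$ in the hyperplane $\sum_i\pi_ic_i=0$, let

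$$G(\sigma,c)=\sigma\,\mathbb E\log\sum_i\pi_ie^{(\langle\xi,t_i\rangle-c_i)/\sigma}.$$

This function is smooth. Its Hessian in $c$ is positive definite on the hyperplane, which contains no nonzero constant vector. It is coercive there, because $G\ge\max_i(\sigma\log\pi_i-c_i)$. So it has a unique minimizer $c(\sigma)$, which is smooth by the implicit function theorem. Put $F(\sigma)=G(\sigma,c(\sigma))$.

Let $p_i(\xi)$ be the probabilities proportional to the terms of the sum at $c=c(\sigma)$. The first-order condition reads $\mathbb Ep_i(\xi)=\pi_i$. Differentiating, and then using Lemma 2 with $\theta_i=t_i/\sigma$, we get

$$-F'(\sigma)=\mathbb E\sum_ip_i(\xi)\log\frac{p_i(\xi)}{\pi_i}\le I_\pi(\sigma),$$

where $I_\pi(\sigma)=I(J;t_J+\sigma\xi')$ depends on $J$ only through $\pi$.

Keeping only the term of index $J$ in the sum gives $F(\sigma)\ge\mathbb E\langle\xi,t_J\rangle-\sigma H(\pi)$. Jensen's inequality gives $F(\sigma)\le G(\sigma,0)\le\max_i\|t_i\|^2/(2\sigma)$. Integrating the bound on $-F'$ over $(0,\infty)$, we obtain

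$$\mathbb E\langle\xi,t_J\rangle\le\int_0^\infty I_\pi(\sigma)\,d\sigma.$$

Finally, the identity of Guo, Shamai and Verdú (2005) states that $I_\pi(\sigma)=\int_\sigma^\infty z^{-3}\,\mathrm{mmse}_\pi(z)\,dz$. Tonelli's theorem completes the proof. □

## References

[A] Integrated minimum mean-square error and entropic optimal transport. Preprint, arXiv:2612.49174

[B] Information, estimation and the sub-Gaussian comparison theorem. Preprint, arXiv:2612.31552

Aishwarya, G., Li, D. (2024). The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. arXiv:1901.07277

Barron, A.R., Cover, T.M. (1991). Minimum complexity density estimation. IEEE Trans. Inform. Theory **37**, 1034–1054

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. Ann. Statist. **46**, 30–59

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. **42**, 273–325

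Birgé, L., Massart, P. (2001). Gaussian model selection. J. Eur. Math. Soc. **3**, 203–268

Birgé, L., Massart, P. (2007). Minimal penalties for Gaussian model selection. Probab. Theory Relat. Fields **138**, 33–73

Bobkov, S.G., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. **163**, 1–28

Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. **22**, 366–389

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. Ann. Statist. **42**, 2340–2381

Dai, D., Rigollet, P., Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. Ann. Statist. **40**, 1878–1905

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. J. Physique Lett. **46**, 401–407

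Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In: Stochastic Differential Systems, pp. 156–163. Berlin: Springer

Gao, C., Han, F., Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. Ann. Statist. **48**, 629–654

Guo, D., Shamai, S., Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory **51**, 1261–1282

Leung, G., Barron, A.R. (2006). Information theory and mixing least-squares regressions. IEEE Trans. Inform. Theory **52**, 3396–3410

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682

Massart, P. (2007). Concentration Inequalities and Model Selection. Lecture Notes in Mathematics 1896. Berlin: Springer

Pathak, R., Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714

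Vitale, R.A. (1996). The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321
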